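# LM-BIC Consistency in Semiparametric Models: An Elementary Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained consistency proof for the LM-BIC model selection procedure of Korolev (2018a). Two variance calculations and the inequality of arithmetic and geometric means replace the limit theory of the underlying specification test. The original theorem asserts that the selected series form is correctly specified and is the smallest such form. I prove the first assertion under weaker conditions than the original argument uses. The second assertion is false as printed, and I give counterexamples that satisfy all of its hypotheses with the penalty $\ln n$. I prove it under one further condition, which covers every case in which the original argument is valid. When the smallest correct form is nested in the other correct forms, this condition is necessary and sufficient for consistency under all positive multiples of the penalty.

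## 1 Introduction

This paper revisits the main result, Theorem 1, of Korolev (2018a). That result concerns the choice among parametric, semiparametric, and nonparametric regressions estimated by series methods. Each candidate $s$ has a Lagrange Multiplier (LM) statistic $\xi_s$ and imposes $r_s$ restrictions on the nonparametric model. The LM-BIC procedure minimizes
$$
MSC(s)=\frac{\xi_s-r_s\kappa_n}{\sqrt{2r_s}},\qquad \kappa_n\to\infty. \tag{1.1}
$$
The theorem states that in large samples the minimizer is correctly specified and has the fewest terms among the correctly specified candidates.

The only proof I know of is the original one. It imports two theorems from Korolev (2018b): a central limit theorem for $\xi_s$ under correct specification, and the limit of $\xi_s/n$ under misspecification. The proof given here needs neither. It treats $\xi_s$ as a function of two residual sums of squares and controls these by their means and variances. With its two lemmas, it takes about a page. Three of the five original rate conditions play no role.

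The printed statement cannot be proved in its entirety, because its second conclusion is false. The last display of the original proof has $\sqrt{(r_s-r_t)/2}$ where (1.1) gives $\sqrt{r_s/2}-\sqrt{r_t/2}$. For $r_s>r_t$ the former is at least $1/\sqrt2$, while the latter can tend to zero. With the algebra corrected, that argument requires
$$
\kappa_n\left(\sqrt{r_s}-\sqrt{r_t}\right)\to\infty \tag{1.2}
$$
for a smallest correct candidate $s$ and every larger correct candidate $t$. I prove the second conclusion under a condition that, given the original hypotheses, is weaker than (1.2). I also show that this condition cannot be omitted.

The tools are classical. The BIC is due to Schwarz (1978), and criteria that subtract a reward from a test statistic appear in Andrews (1999) and Andrews and Lu (2001). Treating underfitted and overfitted regressions separately through their residual sums of squares is standard; see Nishii (1984) and especially Shao (1997), whose method is the closest to mine. Lemma 1 below is the Gram matrix argument of Newey (1997). Lemma 2 is the second-moment case of the bounds in Whittle (1960). Identity (2.1) is the $nR^2$ form of the LM statistic (Engle, 1984), and Korolev (2018b) also exploits the projection structure of series residuals.

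The counterexamples have precedents as well. Sin and White (1996) and Hong and Preston (2012) show that the BIC can fail for nonnested parametric models, and Liao and Shi (2020) study comparisons of overlapping semiparametric models. My nested example uses the fact that the bias of a coefficient in a partially linear model involves a product of two approximation errors (Donald and Newey, 1994).

Section 2 fixes the notation and records the original hypotheses. Section 3 states the consistency theorem, and Section 4 shows why its conditions are needed. Section 5 offers closing comments. All proofs are in the Appendix.

## 2 Setup and Definitions

### 2.1 Models and Series Forms

The data $(Y_i,X_i)$, $i=1,\dots,n$, are i.i.d. with $E[Y_i^2]<\infty$. Write $g(X_i)=E[Y_i|X_i]$ and $\varepsilon_i=Y_i-g(X_i)$, and let $\mathcal X$ be the support of $X_i$. For a function $f$, put $\|f\|_2^2=E[f(X_i)^2]$ and $\mathbf f=(f(X_1),\dots,f(X_n))'$. For vectors and matrices, $\|A\|^2=\operatorname{tr}(A'A)$. "With probability approaching one" is abbreviated to w.p.a. 1.

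The candidates, called series forms, make up a fixed finite set $\mathcal S$. Form $s$ uses $m_s$ functions of $x$, which span a linear space $V_s$. The fully nonparametric form is labeled $0$. Its space $V_0$ has dimension $k$ and contains every $V_s$. A form $s\ne0$ imposes $r_s=k-m_s\ge1$ restrictions. The spaces and their dimensions depend on $n$, which I suppress.

A form is *correct* if some sequence of functions in $V_s$ converges uniformly on $\mathcal X$ to a version of $g$. The set of correct forms is $\mathcal S_u^*$. The only property of correct forms that I use is that
$$
b_s=\min_{f\in V_s}\|g-f\|_2
$$
tends to zero.

### 2.2 Model Selection Criterion

Let $\Pi_s$ be the orthogonal projection of $\mathbb R^n$ onto $\{\mathbf f:f\in V_s\}$. The residual vector of form $s$ is $\tilde\varepsilon_s=(I-\Pi_s)Y$, and $RSS_s=\|\tilde\varepsilon_s\|^2$. The LM statistic is $\xi_s=\tilde\varepsilon_s'\Pi_0\tilde\varepsilon_s/(RSS_s/n)$. Since $\Pi_0\Pi_s=\Pi_s$,
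$$
\xi_s=n\left(1-\frac{RSS_0}{RSS_s}\right). \tag{2.1}
$$
The criterion is (1.1) for $s\neq0$, and $MSC(0)=0$. The selected form $\hat s$ is any minimizer over $\mathcal S$.

### 2.3 The Original Statement

I refer to the hypotheses of Theorem 1 in Korolev (2018a) as **Conditions K**.

- **(K1)** The set $\mathcal X$ is compact, $E[\varepsilon_i^2|X_i]=\sigma^2\in(0,\infty)$, $E[\varepsilon_i^4|X_i]$ is bounded, and one of the models under consideration is correct.
- **(K2)** For each $s$, the space $V_0$ has a basis $P=(W_s',T_s')'$ in which $W_s$ spans $V_s$. On $\mathcal X$, the norms of $W_s$, $T_s$, and $P$ are at most $\zeta(m_s)$, $\zeta(r_s)$, and $\zeta(k)$. The eigenvalues of $E[P(X_i)P(X_i)']$ are bounded away from zero.
- **(K3)** A form that approximates a model does so with uniform error $O(m_s^{-\alpha})$, where $\alpha>0$.
- **(K4)** For $s\ne0$, the following five quantities tend to zero:
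$$
\frac{\zeta(k)^2k\sqrt{r_s}}{n},\qquad
\frac{\zeta(r_s)r_s}{\sqrt n},\qquad
\frac{\zeta(k)\sqrt{m_sk}}{\sqrt n},\qquad
\frac{n\,m_s^{-2\alpha}}{\sqrt{r_s}},\qquad
\frac{\zeta(r_s)^2}{\sqrt n}.
$$
- **(K5)** $\kappa_n\to\infty$, and $\kappa_nr_s/n\to0$ for every $s$.

The two conclusions claimed there are that, w.p.a. 1, $\hat s\in\mathcal S_u^*$ and $m_{\hat s}\le m_{s'}$ for all $s'\in\mathcal S_u^*$.

## 3 Asymptotic Theory

Three assumptions suffice. The first concerns the errors.

**Assumption 1.** $E[\varepsilon_i^2|X_i]=\sigma^2>0$ and $E[\varepsilon_i^4|X_i]\le\mu<\infty$.

The second limits the growth of the series.

**Assumption 2.** The space $V_0$ has a basis $\psi=(\psi_1,\dots,\psi_k)'$ with $E[\psi(X_i)\psi(X_i)']=I$ and $k\sup_{x\in\mathcal X}\|\psi(x)\|^2/n\to0$.

Both follow from Conditions K. For the second, take $\psi=E[PP']^{-1/2}P$ and use the first rate in (K4). Because $E\|\psi(X_i)\|^2=k$, Assumption 2 implies $k^2/n\to0$.

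The third assumption says what misspecification means.

**Assumption 3.** Form $0$ is correct, and $\liminf_n b_s>0$ for every $s\notin\mathcal S_u^*$.

Korolev (2018a) uses both parts without listing them in the theorem. The first is stated in Section 2.3 of that paper. The second enters its proof, which takes the limit $\Delta$ of $\xi_s/n$ to be positive for every $s\notin\mathcal S_u^*$. Remark 3 below shows that it is needed.

All the probability required for consistency is in the next two lemmas.

**Lemma 1.** *Let Assumption 2 hold, and let $\Psi$ be the matrix with rows $\psi(X_i)'$. The event $\mathcal E_n=\{\|\Psi'\Psi/n-I\|\le1/2\}$ occurs w.p.a. 1. On this event, $\|\mathbf f\|^2\ge\frac n2\|f\|_2^2$ for all $f\in V_0$. In particular, the map $f\mapsto\mathbf f$ then preserves the dimension of every subspace of $V_0$.*

**Lemma 2.** *Let Assumption 1 hold, and let $H$ be an $n\times n$ orthogonal projection matrix that depends only on $X_1,\dots,X_n$. Then*
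$$
\|HY\|^2=\|H\mathbf g\|^2+\sigma^2\operatorname{tr}H+\eta\left(\|H\mathbf g\|+\sqrt{\operatorname{tr}H}\right),\qquad \eta=O_p(1).
$$

To compare forms $s$ and $t$ with $m_s<m_t$, let $\Pi_{st}$ be the projection onto $\{\mathbf f:f\in V_s+V_t\}$, and define
$$
d_{st}=m_t-m_s,\qquad q_{st}=\dim(V_s+V_t)-m_s,\qquad \Lambda_{st}=\|(\Pi_{st}-\Pi_s)\mathbf g\|^2 .
$$
Thus $q_{st}$ counts the directions that $t$ adds to $s$, and $\Lambda_{st}$ is the part of the approximation error of $s$ that these directions absorb. Neither depends on the errors $\varepsilon_i$.

**Theorem 1.** *Let Assumptions 1–3 and (K5) hold.*

1. *W.p.a. 1, $\hat s\in\mathcal S_u^*$.*
2. *Let $s$ be a correct form of least dimension. Suppose that every correct form $t$ with $m_t>m_s$ satisfies*
$$
\Lambda_{st}+\sqrt{q_{st}}=o_p(\kappa_nd_{st}). \tag{3.1}
$$
*Then, w.p.a. 1, $m_{\hat s}\le m_{s'}$ for all $s'\in\mathcal S_u^*$.*

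The ranking of the forms by dimension may change with $n$. In that case the sample sizes split into finitely many subsequences on which it is constant, and statements about a pair $(s,t)$ are read along each subsequence.

Condition (3.1) can usually be checked by counting terms.

**Corollary 1.** *In the setting of Theorem 1, both conclusions hold in each of the following cases. Here $s$ and $t$ are as in part 2.*

- *(a) Conditions K hold, and so does (1.2) for every $t$.*
- *(b) Conditions K hold, and $\kappa_n/\sqrt k\to\infty$.*
- *(c) For every $t$, $nb_s^2+\sqrt{m_s}=O(d_{st})$.*

**Remark 1.** Case (a) is what the original argument establishes once its algebra is corrected. It applies, for every penalty satisfying (K5), to the candidate lists in Example 1 and Section 6 of Korolev (2018a). There, with $a_n$ terms per variable, $k$ has order $a_n^2$ and every nonzero difference of dimensions has order at least $a_n$.

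**Remark 2.** Case (b) places no further restriction on the candidate list. Conditions (K2) and (K4) imply $k\to\infty$ and $k^2/n\to0$, so the penalty $\kappa_n=\sqrt k\ln k$ always qualifies. Case (c) goes beyond (1.2). For instance, it covers an exactly specified parametric form, which has $b_s=0$ and bounded $m_s$, whatever the competitors are.

## 4 Necessity of the Conditions

Conditions K are unaffected when $\kappa_n$ is multiplied by a positive constant. For nested forms, (3.1) is exactly what consistency under all such multiples requires.

**Theorem 2.** *Let Conditions K and Assumption 3 hold. Suppose that a correct form $s$ satisfies $V_s\subseteq V_t$ for every correct form $t$. Then the conclusion of Theorem 1(2) holds for each of the penalties $c\kappa_n$, $c>0$, if and only if (3.1) holds for every correct $t$ with $m_t>m_s$.*

The next two examples show that each term in (3.1) can defeat the procedure. Both use power series, the penalty $\kappa_n=\ln n$, and standard normal errors independent of the regressors. In both, $\mathcal S=\{s,t,0\}$, all three forms are correct, and $s$ is the unique smallest one.

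Let $Z=\cos U$ with $U$ uniform on $[0,\pi]$, and let $\phi_j(Z)=\cos(jU)$ be the Chebyshev polynomial of degree $j$. These polynomials are orthogonal and bounded by one, and $E[\phi_j(Z)^2]=1/2$ for $j\ge1$. Write $\mathcal P_a(Z)$ for the polynomials in $Z$ of degree less than $a$.

**Example 1 (a treatment with no effect).** Let $X=(D,Z)$ with $D\in\{0,1\}$, and let
$$
Y=\sum_{j\ge1}4^{-j}\phi_{2^j}(Z)+\varepsilon,\qquad
\Pr(D=1|Z)=\frac12+\frac18\sum_{j\ge1}j^{-2}\phi_{2^j}(Z)\in\left[\frac14,\frac34\right].
$$
Put $a=\lceil n^{4/17}\rceil$. The three forms allow no treatment effect, a constant effect, and an arbitrary effect:
$$
V_s=\mathcal P_a(Z),\qquad V_t=\mathcal P_a(Z)+\mathbb RD,\qquad V_0=\mathcal P_a(Z)+D\,\mathcal P_a(Z).
$$

**Example 2 (two nonnested forms).** Let $X=(Z_1,Z_2)$ consist of independent copies of $Z$, and let $Y=\varepsilon$. Put $a=\lceil n^{1/7}\rceil$ and
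$$
V_s=\mathcal P_a(Z_1),\qquad V_t=\mathcal P_a(Z_2)+\mathbb RZ_1,\qquad V_0=\mathcal P_a(Z_1)\otimes\mathcal P_a(Z_2).
$$

**Theorem 3.** *Both examples satisfy Conditions K and Assumption 3. In Example 1, $\Pr(\hat s=s)\to0$. In Example 2, $\limsup_n\Pr(\hat s=s)\le1/2$. Hence the second conclusion of Theorem 1 in Korolev (2018a) does not follow from its hypotheses.*

**Remark 3.** Without the lower bound in Assumption 3, the first conclusion can fail too. Let $X$ be uniform on $[0,1]$ and $Y=1+\varepsilon$, with $\varepsilon$ as above. Put $a=\lceil n^{1/9}\rceil$ and $\kappa_n=na^{-3/2}$. Let $V_0$ be spanned by the indicators of $a^2$ equal cells, and let the only other form $s$ omit $a$ of them.

Conditions K hold with $\zeta(j)=j$ and $\alpha=3$. Form $s$ is incorrect because its uniform error is one, although $b_s^2=1/a\to0$. Equations (A.1) and (A.2) below give $RSS_s/n\to_p1$ and $E[RSS_s-RSS_0]\le n/a+a$. Hence $\xi_s=O_p(n/a)=o_p(\kappa_nr_s)$, and $s$ is selected w.p.a. 1.

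## 5 Conclusion

Consistency of the LM-BIC procedure follows from second-moment bounds on residual sums of squares. Forms that stay away from the regression function are discarded under a single growth condition on the series. Selecting the smallest correct form also requires the reward for parsimony to outweigh the approximation error and the noise that a competitor can fit. The original hypotheses do not guarantee this, whereas (3.1) does.

The counterexamples are asymptotic and say nothing about performance at practical sample sizes. I have not treated the heteroskedasticity robust criterion or the sequential testing procedures of Korolev (2018a).

## Appendix: Proofs

### A.1 Consistency

**Proof of Lemma 1.** The matrix $\Psi'\Psi/n$ is an average of i.i.d. matrices with mean $I$. Therefore
$$
E\|\Psi'\Psi/n-I\|^2\le \frac{E\|\psi(X_i)\|^4}{n}\le\frac{k\sup_x\|\psi(x)\|^2}{n}\to0,
$$
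and Markov's inequality gives $\Pr(\mathcal E_n)\to1$. On $\mathcal E_n$, every eigenvalue of $\Psi'\Psi/n$ is at least $1/2$. For $f=\psi'\beta$ this gives $\|\mathbf f\|^2=\beta'\Psi'\Psi\beta\ge\frac n2\|\beta\|^2=\frac n2\|f\|_2^2$. ∎

**Proof of Lemma 2.** Expand $\|HY\|^2=\|H\mathbf g\|^2+2\mathbf g'H\varepsilon+\varepsilon'H\varepsilon$ and condition on the regressors. The second term has mean zero and variance $4\sigma^2\|H\mathbf g\|^2$. The third has mean $\sigma^2\operatorname{tr}H$ and variance
$$
\sum_iH_{ii}^2\operatorname{Var}(\varepsilon_i^2|X_i)+2\sigma^4\sum_{i\ne j}H_{ij}^2\le2\mu\|H\|^2=2\mu\operatorname{tr}H .
$$
Set $\eta=0$ when $H=0$. The triangle inequality in $L^2$ then gives $E[\eta^2]\le\max(4\sigma^2,2\mu)$. ∎

**Proof of Theorem 1.** For any form $s$, apply Lemma 2 to $H=I-\Pi_s$. Since $n-k\le\operatorname{tr}H\le n$ and $\|H\mathbf g\|\le\|\mathbf g\|=O_p(\sqrt n)$,
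$$
RSS_s/n=\sigma^2+\|(I-\Pi_s)\mathbf g\|^2/n+o_p(1). \tag{A.1}
$$
Also $\|(I-\Pi_s)\mathbf g\|=\min_{f\in V_s}\|\mathbf g-\mathbf f\|$. Inserting the function that attains $b_s$ gives
$$
E\|(I-\Pi_s)\mathbf g\|^2\le nb_s^2. \tag{A.2}
$$
Hence $RSS_s/n\to_p\sigma^2$ for every correct form, including form $0$.

*Part 1.* Let $s$ be incorrect, and let $g_0\in V_0$ attain $b_0$. On $\mathcal E_n$, every $f\in V_s$ satisfies
$$
\|\mathbf g-\mathbf f\|\ge\|\mathbf g_0-\mathbf f\|-\|\mathbf g-\mathbf g_0\|\ge\sqrt{n/2}\,(b_s-b_0)-\|\mathbf g-\mathbf g_0\|.
$$
The last norm does not depend on $f$, and it is $o_p(\sqrt n)$ because its mean square is $nb_0^2$. By Assumption 3 and (A.1), there is a $\delta>0$ such that $RSS_s/n\ge\sigma^2+\delta$ w.p.a. 1. By (2.1), $\xi_s/n$ is then bounded away from zero w.p.a. 1. Since $\kappa_nr_s=o(n)$, it follows that $MSC(s)>0=MSC(0)$ w.p.a. 1. There are finitely many forms, so part 1 holds.

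*Part 2.* Take $s$ and $t$ as in the statement, and drop the subscripts on $d$, $q$, and $\Lambda$. On $\mathcal E_n$, the projections $H_1=\Pi_{st}-\Pi_s$ and $H_2=\Pi_{st}-\Pi_t$ have traces $q$ and $q-d$. Apply Lemma 2 to each. Using $|\eta|x\le x^2+\eta^2/4$ with $x=\|H_1\mathbf g\|$ and with $x=\|H_2\mathbf g\|$, we get
$$
RSS_s-RSS_t=\|H_1Y\|^2-\|H_2Y\|^2\le2\Lambda+\sigma^2d+\frac{\eta_1^2+\eta_2^2}{4}+(|\eta_1|+|\eta_2|)\sqrt q .
$$
The right side is $o_p(\kappa_nd)$ by (3.1) and $\kappa_n\to\infty$. By (2.1),
$$
\xi_s-\xi_t=\frac{n\,RSS_0}{RSS_s\,RSS_t}\,(RSS_s-RSS_t),\qquad\text{where}\quad\frac{n\,RSS_0}{RSS_s\,RSS_t}\to_p\frac1{\sigma^2}. \tag{A.3}
$$
Thus $\xi_s-\xi_t<\kappa_nd/2$ w.p.a. 1. On that event, since $\xi_t\ge0$ and $r_s-r_t=d>0$,
$$
\sqrt{2r_s}\,MSC(t)\ge\xi_t-\kappa_n\sqrt{r_sr_t}\ge\xi_t-\kappa_n\frac{r_s+r_t}{2}>\xi_s-\kappa_nr_s=\sqrt{2r_s}\,MSC(s).
$$
The chain is also valid for $t=0$, where $\xi_t=r_t=MSC(t)=0$. So w.p.a. 1 no correct form larger than $s$ is selected. Together with part 1, this proves part 2. ∎

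**Proof of Corollary 1.** We have $\Lambda_{st}\le\|(I-\Pi_s)\mathbf g\|^2$, so $E[\Lambda_{st}]\le nb_s^2$ by (A.2). Also $q_{st}\le\min(r_s,m_t)$.

Under Conditions K, (K3) and the fourth rate in (K4) give $nb_s^2=o(\sqrt{r_s})$. The left side of (3.1) is then $O_p(\sqrt{r_s})$. Cases (a) and (b) follow from
$$
\frac{d_{st}}{\sqrt{r_s}}\ge\max\left(\sqrt{r_s}-\sqrt{r_t},\ \frac1{\sqrt k}\right).
$$
In case (c), $\sqrt{q_{st}}\le\sqrt{m_s}+\sqrt{d_{st}}$, so the left side of (3.1) is $O_p(d_{st})$. ∎

### A.2 Necessity

Nothing in this subsection is needed for Theorem 1. The following lemma reverses the last step of its proof.

**Lemma A.1.** *Let Conditions K and Assumption 3 hold, and let $s$ and $t$ be correct forms with $d=m_t-m_s\ge1$. Then*
$$
\Pr\left(RSS_s-RSS_t\ge2\sigma^2\kappa_nd\ \text{ and }\ MSC(s)\le MSC(t)\right)\to0 .
$$

**Proof.** Suppose first that $t\ne0$. By (A.2), (K3), and (K4),
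$$
E[RSS_t-RSS_0]=E\|(\Pi_0-\Pi_t)Y\|^2\le nb_t^2+\sigma^2r_t=O(r_t).
$$
So $\xi_t=O_p(r_t)$ by (2.1). The inequalities $\sqrt{r_s/r_t}\le1+d/r_t$ and $\sqrt{r_sr_t}\ge r_t$ now give
$$
\sqrt{2r_s}\,\big(MSC(t)-MSC(s)\big)\le\kappa_nd+O_p(d)-(\xi_s-\xi_t).
$$
For $t=0$ this holds without the $O_p(d)$ term. On the event $RSS_s-RSS_t\ge2\sigma^2\kappa_nd$, equation (A.3) bounds the right side by $-(1+o_p(1))\kappa_nd$, which is negative w.p.a. 1. ∎

**Proof of Theorem 2.** Sufficiency is Theorem 1. For necessity, fix $c>0$ and use the penalty $c\kappa_n$. W.p.a. 1, the selected form is correct and has dimension $m_s$. Its space is then $V_s$, so $s$ minimizes the criterion.

Let $t$ be correct with $d=m_t-m_s\ge1$. Lemma A.1 gives $\Pr(RSS_s-RSS_t\ge2\sigma^2c\kappa_nd)\to0$. Put $H=\Pi_t-\Pi_s$. Since $c$ is arbitrary, $\|HY\|^2=RSS_s-RSS_t=o_p(\kappa_nd)$. Moreover $E\|H\varepsilon\|^2\le\sigma^2d$. Therefore
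$$
\Lambda_{st}\le2\|HY\|^2+2\|H\varepsilon\|^2=o_p(\kappa_nd).
$$
Since $q_{st}=d$, this is (3.1). ∎

**Proof of Theorem 3.** *Hypotheses.* Use the basis $\{\phi_j(Z),D\phi_j(Z)\}_{0\le j<a}$ in Example 1 and $\{\phi_j(Z_1)\phi_l(Z_2)\}_{0\le j,l<a}$ in Example 2. Every form is spanned by a subset of the basis, and every basis function is bounded by one. So we may take $\zeta(j)=\sqrt j$.

In Example 2 the second moment matrix is diagonal with entries at least $1/4$. In Example 1 its eigenvalues are at least $1/24$, because for functions $f_0,f_1$ of $Z$,
$$
E(f_0+Df_1)^2\ge\tfrac14E\left[f_0^2+(f_0+f_1)^2\right]\ge\tfrac1{12}E\left[f_0^2+f_1^2\right].
$$
This verifies (K2).

With $\zeta(j)=\sqrt j$, all rates in (K4) except the fourth follow from $k^3/n\to0$. This holds because $k=2a$ in Example 1 and $k=a^2$ in Example 2.

In Example 2 the approximation error is zero, and $\alpha=4$ satisfies (K3) and the fourth rate. In Example 1, let $J$ be the least integer with $2^J\ge a$, and put $u=\sum_{j\ge J}4^{-j}\phi_{2^j}$. Then $g-u\in V_s$, the function $u$ is orthogonal to $V_s$, and $\sup|u|\le\frac43a^{-2}$. Thus (K3) holds with $\alpha=2$, and the fourth rate has order $na^{-9/2}\asymp n^{-1/17}$.

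Conditions (K1) and (K5) are immediate. Assumption 3 holds because every form is correct. In both examples $d_{st}=1$ and $\sigma^2=1$. By Lemma A.1, it remains to show that $\Pr(RSS_s-RSS_t\ge2\ln n)$ tends to $1$ in Example 1 and to $1/2$ in Example 2. We work on $\mathcal E_n$, which does not depend on the choice of orthonormal basis.

*Example 1.* Let $\psi_s$ be an orthonormal basis of $V_s$, with sample matrix $\Psi_s$. Since $E[\psi_su]=0$,
$$
E\|\Psi_s'\mathbf u\|^2/n=E\left[\|\psi_s\|^2u^2\right]\le a\sup u^2\to0.
$$
Hence $\|\Pi_s\mathbf u\|^2\le2\|\Psi_s'\mathbf u\|^2/n=o_p(1)$. By orthogonality and $2^J<2a$,
$$
E[Du]=\frac1{16}\sum_{j\ge J}j^{-2}4^{-j}\ge\frac1{64J^2a^2}.
$$
Chebyshev's inequality gives $\mathbf D'\mathbf u/\sqrt n=\sqrt n\,E[Du]+o_p(1)$.

The matrix $H=\Pi_t-\Pi_s$ projects onto the line through $(I-\Pi_s)\mathbf D$, and $\|\mathbf D\|\le\sqrt n$. Consequently
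$$
\|H\mathbf g\|\ge\frac{\mathbf D'(I-\Pi_s)\mathbf u}{\sqrt n}\ge\frac{\mathbf D'\mathbf u}{\sqrt n}-\|\Pi_s\mathbf u\|\ge\frac{\sqrt n}{64J^2a^2}-o_p(1).
$$
The leading term has order $n^{1/34}/(\ln n)^2$, while $\|H\varepsilon\|=O_p(1)$. So $RSS_s-RSS_t=\|HY\|^2$ exceeds $2\ln n$ w.p.a. 1.

*Example 2.* Normalize the product basis, and let $\Psi_s$ and $\Psi_t$ collect the columns of $\Psi$ that belong to $s$ and $t$. They share exactly two columns, so $\|\Psi_s'\Psi_t/n\|\le\sqrt2+\frac12<2$. The eigenvalues of $\Psi_s'\Psi_s/n$ and $\Psi_t'\Psi_t/n$ are at least $1/2$. Therefore
$$
\operatorname{tr}(\Pi_s\Pi_t)=\left\|(\Psi_s'\Psi_s)^{-1/2}\Psi_s'\Psi_t(\Psi_t'\Psi_t)^{-1/2}\right\|^2\le16 .
$$
The eigenvalues $\lambda_j$ of $\Pi_t-\Pi_s$ thus satisfy
$$
|\lambda_j|\le1,\qquad\sum_j\lambda_j=1,\qquad\sum_j\lambda_j^2=2a+1-2\operatorname{tr}(\Pi_s\Pi_t)\ge2a-31 .
$$
Given the regressors, $RSS_s-RSS_t=\varepsilon'(\Pi_t-\Pi_s)\varepsilon$ is a sum of independent $\chi_1^2$ variables with weights $\lambda_j$. Its mean is $1$ and its variance is at least $4a-62$. Furthermore,
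$$
\frac{\sum_j|\lambda_j|^3}{\big(\sum_j\lambda_j^2\big)^{3/2}}\le(2a-31)^{-1/2}\to0.
$$
By Lyapunov's theorem, the standardized sum is asymptotically standard normal along every sequence of regressor values in $\mathcal E_n$. Since $\ln n=o(\sqrt a)$, it follows that $\Pr(RSS_s-RSS_t\ge2\ln n)\to1/2$. ∎
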